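# A Short Proof of the Error Bound for Basis Pursuit Robust Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitra, Veeraraghavan and Chellappa bounded the error of $l_1$-norm regularized robust regression in terms of the smallest principal angle between the regressor subspace and the outlier subspaces. We give a short, self-contained proof of their theorem, with the same hypothesis and constants. The proof discards at most $2k$ coordinates of the error in the fitted values and estimates one inner product on the rest. It needs no orthonormalization, no restricted isometry constants and no decomposition into sparse vectors. It also gives smaller constants and relaxes the condition $\delta_{2k}<2/3$ to $\delta_{2k}<1/\sqrt2$.**

***Index Terms*—Basis pursuit, principal angle, robust regression.**

## I. Introduction

A few grossly wrong observations can ruin a least squares fit. One remedy is to treat the gross errors as an unknown vector and to minimize its $l_1$ norm, subject to explaining the data up to the noise level. Mitra, Veeraraghavan and Chellappa [1] call this *basis pursuit robust regression* (BPRR). Their main theorem says that BPRR tolerates $k$ outliers if every nonzero vector in the regressor subspace makes an angle larger than $\cos^{-1}(2/3)$ with every nonzero $2k$-sparse vector.

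This paper proves that theorem directly. By the angle condition, the error in the fitted values keeps most of its energy when we delete the outlier positions and its own large entries. The entries that remain are uniformly small. Up to noise, they equal the corresponding errors in the outlier estimate, whose $l_1$ norm BPRR controls. Hölder's inequality then finishes the proof.

### A. Contributions

- We prove Theorem II.1 of [1] in full, including dense noise, outlier vectors that are only approximately sparse, and the stated constants. The only tools are the triangle, Cauchy–Schwarz and $l_1$–$l_\infty$ Hölder inequalities.
- The same lines give a smaller error bound, valid for $\delta_{2k}<1/\sqrt2$.
- As a supplement, not needed for the main theorem, we show that a small change to the argument reaches the best possible threshold, $\delta_{2k}<(2\sqrt2-2)^{1/2}\approx0.910$.

### B. Prior Work

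The proof in [1] adapts that of Candès [2]. It orthonormalizes the regressor matrix and identifies $\delta_k$ with an isometry constant of an augmented matrix. It then sorts the outlier error into blocks of size $k$, imports two estimates from [2], and bounds a quadratic form from above and below.

A second route, taken by Candès and Randall [3] for a closely related decoder, projects out the regressors and applies a general sparse recovery theorem. The work then lies in that theorem, which is proved by block decomposition in [2], [4] and by a sparse representation of a polytope in Cai and Zhang [5].

Short arguments are known under other hypotheses. Kashin and Temlyakov [6] and Zhang [7] start from a lower bound on $\|u\|_1/\|u\|_2$ over the subspace. Flores and Briceño-Arias [8] bound the error of $l_1$ regression using leverage constants defined by the $l_1$ norm.

The closest antecedent of our argument is Lemma 2.11(a) of Guruswami, Lee and Razborov [9]. They bound $\|u\|_1/\|u\|_2$ from below by deleting the largest entries of $u$ and applying $\|x\|_2^2\le\|x\|_\infty\|x\|_1$ to the rest. We borrow this device. Their lemma does not itself give the theorem: combined with the criterion of [6], it covers fewer than $k/2$ outliers, even without noise. We delete the outlier positions as well, and pair the truncated vector with the outlier error. This keeps the dense noise in the $l_2$ norm and gives the required constants.

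The two consequences of feasibility and optimality that we use, (6) and (7) below, are the standard tube and cone constraints [2], [4]. We derive both.

### C. Outline of the Paper

Section II sets up the problem and states the theorem, and Section III proves it. Section IV determines how far the angle condition can be relaxed. Section V explains which parts of the earlier proofs have been removed.

## II. Robust Regression Based on $l_1$-Norm Regularization

### A. The Model and the Principal Angle

Let $X\in\mathbb R^{N\times D}$, with $N>D$, be the regressor matrix. The observations are

$$y=Xw+s+n,\qquad \|n\|_2\le\epsilon, \tag{1}$$

where $w$ is the parameter vector, $s$ the outlier vector and $n$ the dense noise. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$.

Fix an integer $k$ with $1\le k\le N/2$. Let $\delta_{2k}\in[0,1]$ be the least number such that

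$$|\langle u,v\rangle|\le\delta_{2k}\|u\|_2\|v\|_2 \tag{2}$$

for all $u\in\operatorname{span}(X)$ and all $v$ with at most $2k$ nonzero entries. Thus $\delta_{2k}=\cos\theta_{2k}$, where $\theta_{2k}$ is the principal angle of [1].

### B. The Error Bound

A BPRR estimate is any solution $(w^*,s^*)$ of

$$\min_{w',s'}\|s'\|_1\quad\text{such that}\quad\|y-Xw'-s'\|_2\le\epsilon. \tag{3}$$

Let $s_k$ be a best $k$-sparse approximation of $s$, obtained by keeping $k$ entries of largest magnitude.

**Theorem II.1** (Mitra, Veeraraghavan and Chellappa [1])**:** *Let $X$ have full column rank and smallest singular value $\tau$, and suppose that $\delta_{2k}<2/3$. Under the model (1), every BPRR estimate satisfies*

$$\|w^*-w\|_2\le\tau^{-1}\left(C_0k^{-1/2}\|s-s_k\|_1+C_1\epsilon\right), \tag{4}$$

*where*

$$C_0=\frac{2\delta_{2k}}{1-\frac32\delta_{2k}},\qquad C_1=\frac{2\sqrt{1+\delta_{2k}}}{1-\frac32\delta_{2k}}.$$

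When $\epsilon=0$ and $s$ is $k$-sparse, (4) gives $w^*=w$, which is Fact II.1 of [1].

## III. Proof of the Main Theorem II.1

Write $s_k=s_T$ with $|T|=k$, and put

$$\delta=\delta_{2k},\qquad \sigma=\|s_{T^c}\|_1,\qquad u=X(w^*-w),\qquad h=s-s^*.$$

Since $\|u\|_2\ge\tau\|w^*-w\|_2$, it suffices to show that $\|u\|_2\le C_0k^{-1/2}\sigma+C_1\epsilon$. We may assume $u\ne0$. Taking $v=u_S$ in (2) gives

$$\|u_S\|_2\le\delta\|u\|_2\qquad\text{whenever }|S|\le2k. \tag{5}$$

Both $(w,s)$ and $(w^*,s^*)$ are feasible for (3), and $u-h$ is the difference of their residuals. Hence

$$\|u-h\|_2\le2\epsilon. \tag{6}$$

Optimality gives $\|s^*\|_1\le\|s\|_1=\|s_T\|_1+\sigma$, so

$$\|h_{T^c}\|_1\le\sigma+\|s^*_{T^c}\|_1\le2\sigma+\|s_T\|_1-\|s^*_T\|_1\le2\sigma+\|h_T\|_1. \tag{7}$$

By (5) and (6), the last term satisfies

$$\|h_T\|_1\le\sqrt k\,\|h_T\|_2\le\sqrt k\,\bigl(\delta\|u\|_2+2\epsilon\bigr). \tag{8}$$

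Now let $\lambda=\delta\|u\|_2/\sqrt k$. Fewer than $k$ entries of $u$ exceed $\lambda$ in magnitude, since $k$ such entries would violate (5). The set

$$G=\{i\notin T:\ |u_i|\le\lambda\}$$

therefore omits at most $2k$ indices. Using (5) with $S=G^c$, then (6) with the Cauchy–Schwarz and Hölder inequalities, and finally (7) and (8), we obtain

$$
\begin{aligned}
(1-\delta^2)\|u\|_2^2\le\|u_G\|_2^2&=\langle u_G,u-h\rangle+\langle u_G,h\rangle\\
&\le2\epsilon\|u\|_2+\lambda\|h_G\|_1\\
&\le\|u\|_2\left(2\epsilon+2\delta k^{-1/2}\sigma+\delta^2\|u\|_2+2\delta\epsilon\right).
\end{aligned} \tag{9}
$$

Dividing by $\|u\|_2$ and rearranging,

$$(1-2\delta^2)\|u\|_2\le2\delta k^{-1/2}\sigma+2(1+\delta)\epsilon. \tag{10}$$

Finally, $1-2\delta^2\ge(1+\delta)(1-\frac32\delta)$, because the difference is $\frac12\delta(1-\delta)$. Dividing (10) by $1+\delta$ thus gives

$$\left(1-\tfrac32\delta\right)\|u\|_2\le2\delta k^{-1/2}\sigma+2\epsilon,$$

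which implies (4) for $\delta<2/3$. ∎

## IV. Study of the Angle Condition

Inequality (10) was derived without any restriction on $\delta$, and it bounds the error whenever $\delta<1/\sqrt2$. At $\delta=2/3$, where $C_0$ and $C_1$ become infinite, it gives the constants $12$ and $30$.

Choosing the level $\lambda$ from the entries of $u$ extends the range as far as possible. The resulting threshold is implicit in earlier work. A suitable multiple of the projector onto $\operatorname{span}(X)^\perp$ has restricted isometry constant of order $2k$ at most $\delta^2/(2-\delta^2)$. This number is below the bound $1/\sqrt2$ of [5] exactly when $\delta^2<2\sqrt2-2$. The example below is of the type used by Davies and Gribonval [10]. What we add is a direct proof.

**Proposition IV.1:** *Let $\kappa=(1+\sqrt2)/2$. In the notation of Section III, if $\delta^2<1/\kappa=2\sqrt2-2$, then*

$$(1-\kappa\delta^2)\|u\|_2\le2\delta k^{-1/2}\sigma+2(1+\sqrt2\,\delta)\epsilon. \tag{11}$$

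*No larger threshold on $\delta$ guarantees exact recovery for all $k$, even when $\epsilon=\sigma=0$.*

*Proof:* Assume $u\neq0$. Let $S$ index $k$ entries of $u$ of largest magnitude outside $T$. Redefine $\lambda=\min_{i\in S}|u_i|$ and $G=(T\cup S)^c$, and put $a=\|u_T\|_2$ and $b=\sqrt k\,\lambda$. By (5), $a^2+b^2\le\delta^2\|u\|_2^2$. By (7) and (6),

$$
\begin{aligned}
\|h_G\|_1&\le2\sigma+\|h_T\|_1-\|h_S\|_1\\
&\le2\sigma+\|u_T\|_1-\|u_S\|_1+\|(u-h)_{T\cup S}\|_1\\
&\le2\sigma+\sqrt k\,\bigl(a-b+2\sqrt2\,\epsilon\bigr).
\end{aligned}
$$

The first two lines of (9) still hold, since $|G^c|=2k$ and $|u_i|\le\lambda$ on $G$. Hence

$$(1-\delta^2)\|u\|_2^2\le2\epsilon\|u\|_2+b(a-b)+b\left(2k^{-1/2}\sigma+2\sqrt2\,\epsilon\right).$$

As $4\kappa(\kappa-1)=1$, the arithmetic–geometric mean inequality gives $ab\le(\kappa-1)a^2+\kappa b^2$. Therefore

$$b(a-b)\le(\kappa-1)(a^2+b^2)\le(\kappa-1)\delta^2\|u\|_2^2.$$

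Together with $b\le\delta\|u\|_2$, this proves (11).

For the last claim, take integers $m\ge k$ and let $t=k/m$. Let $X$ be a single column with $k$ entries equal to $1$ followed by $m$ entries equal to $t$. Then $\delta_{2k}^2=(1+t^2)/(1+t)$, which tends to $2\sqrt2-2$ as $t\to\sqrt2-1$. Take $w=0$ and $\epsilon=0$, and let $s$ equal $1$ on the first $k$ coordinates and $0$ elsewhere. BPRR then minimizes

$$\|y-Xw'\|_1=k|1-w'|+k|w'|,$$

so every $w'\in[0,1]$ is a solution. ∎

## V. Discussion

The proof in [1] applies the angle condition to pieces of the outlier error $h$. Since $h$ is not sparse, it must first be sorted and cut into sparse blocks, and the norms of the blocks must then be summed. The proof in Section III applies the condition only to restrictions of $u$, which turns it into the elementary statement (5). The tail of $h$ then enters only through its $l_1$ norm, which is what the optimization controls. This removes the blocks and the estimate for their sum. Working with $u=X(w^*-w)$ from the start also removes the QR factorization and the isometry lemma.

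The argument relies on the noise being measured in the same space as $u$ and $h$, as in (6). This always holds in the regression model, but not for a general compressive sensing matrix. We therefore make no claim to simplify the general theorems of [2], [5].

## References

[1] K. Mitra, A. Veeraraghavan, and R. Chellappa, "Analysis of sparse regularization based robust regression approaches," *IEEE Trans. Signal Process.*, vol. 61, 2013, doi:10.1109/TSP.2012.2229992.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathématique*, vol. 346, pp. 589–592, 2008.

[3] E. J. Candès and P. A. Randall, "Highly robust error correction by convex programming," *IEEE Trans. Inf. Theory*, vol. 54, pp. 2829–2840, 2008.

[4] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, pp. 1207–1223, 2006.

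[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, pp. 122–132, 2014.

[6] B. S. Kashin and V. N. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, pp. 748–755, 2007.

[7] Y. Zhang, "On theory of compressive sensing via $\ell_1$-minimization: Simple derivations and extensions," Rice University, CAAM Tech. Rep. TR08-11, 2008.

[8] S. Flores and L. M. Briceño-Arias, "Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery," arXiv:1310.7637, 2013.

[9] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, pp. 47–68, 2010. Lemma numbering follows arXiv:0709.0887.

[10] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, pp. 2203–2214, 2009.
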